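# How Large Must a Purifier Network Be? Depth and Size for Exactly Robust Collaborative Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

CoPur (Liu et al., 2022) recovers the embedded features of collaborating agents exactly, despite a few compromised agents, by solving an optimization problem for each test sample. We ask what a feed-forward ReLU network needs in order to give the same guarantee. Suppose the agents send $N$ numbers in total, the clean features span a generic $k$-dimensional subspace, and $q$ agents are compromised. We prove that a network with hidden widths $n_1,\dots,n_D$ must satisfy $\prod_j(n_j+1)\ge 2^{kq/(200N)-1}$. The bound allows arbitrary real weights and skip connections. It holds even if the corruptions are arbitrarily small and the network only has to predict a linear label. For label prediction, four hidden layers match the exponent up to a constant, and a deep network of polynomial size exists for well-spread subspaces. In particular, for Gaussian subspaces with $k$ and $q$ small constant fractions of $N$, exactly robust prediction is possible in polynomial size, but only at depth $\Omega(N/\log N)$.

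## 1 Introduction

In collaborative inference, several agents observe one instance and report embedded features to a Fusion Center (FC), which predicts a label. Some agents may be compromised and report arbitrary values. Liu et al. (2022) showed that redundancy among the agents can undo such an attack. Their method, CoPur, finds the point of the feature manifold closest to the received vector in the $\ell_{2,1}$ norm. Under a range space condition, this point is exactly the clean feature vector.

An alternative is a *purifier network*, which maps corrupted features to clean ones in one forward pass. Liu et al. (2022, Section 4) doubt that one could be learned, since the attack patterns are combinatorially many and the perturbations are unbounded. A question of existence comes before that of learning: *How large must a network be to give an exact guarantee? Can depth make it small?*

Counting attack patterns does not settle this, because a small network can have exponentially many linear regions. Nor is there a single target function to analyze. Under each attack pattern, redundancy leaves a high-dimensional family of correct linear decoders, and the network may use any of them. A lower bound has to exclude every way of coordinating these choices.

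**Technical Contributions:**

- We prove an unconditional depth–width lower bound for purifiers and robust predictors on generic feature subspaces. For purifiers, it extends to piecewise linear decoders.
- We determine the size exponent of robust prediction at every fixed depth of at least four, up to a constant factor.
- We construct a deep robust predictor of polynomial size, which gives an exponential depth separation for this task.

## 2 Robust collaborative inference via feed-forward networks

### 2.1 System setting

There are $M$ agents. Each sends a block of $d$ real numbers, and $N=Md$. The clean feature vector is $l=Wz$, where $z\in\mathbb R^k$ and $W\in\mathbb R^{N\times k}$ has full column rank. We write $W_i$ for the block of agent $i$, and $W^+$ for the pseudoinverse. The label is the sign of $z_1$. Any homogeneous linear classifier on the subspace takes this form in a suitable basis.

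### 2.2 Threat model

The FC receives $h=Wz+e$, where $e$ has at most $q$ nonzero blocks and $1\le q\le M$. A missing block can be filled with zeros and treated as corrupted. Our constructions therefore also handle missing-feature and combined attacks on $q$ agents in total.

### 2.3 Purifier networks and robust predictors

A *network* has $D$ hidden layers, of widths $n_1,\dots,n_D$. Each hidden unit applies $x\mapsto x_+=\max\{x,0\}$ to an affine function of the input and of all earlier layers. The output is an affine function of the input and all hidden units. The *depth* is $D$ and the *size* is $\sum_jn_j$. The weights may depend on $W$ in any way. Because skip connections are allowed, this includes leaky ReLU networks.

A network $F$ is

- a *purifier* if $F(Wz+e)=Wz$ for all admissible $z,e$;
- a *robust predictor* if $z_1F(Wz+e)>0$ for all admissible $z,e$ with $z_1\neq0$.

Applying the first row of $W^+$ to a purifier gives a robust predictor with the same hidden layers. Lower bounds for predictors thus apply to purifiers.

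## 3 Theoretical analysis of purifier networks

We first treat shallow networks and then deep ones. All proofs are in Section A of the supplemental material.

### 3.1 Shallow case

**Theorem 1. (Depth–width lower bound)** Fix $M,d,q$ and $2\le k\le N$, and let $R=\lfloor (k-1)/200\rfloor$. There is a nonzero polynomial $\Psi$ in the entries of $W$ such that, whenever $\Psi(W)\ne0$, every robust predictor satisfies

$$\prod_{j=1}^D(n_j+1)\ \ge\ 2^{Rq/N}. \tag{1}$$

For any $\varepsilon>0$, this remains true if correctness is required only when $\|z\|_2,\|e\|_2<\varepsilon$.

The proof occupies Sections A.1–A.3. For each set of $q$ agents, some gradient of the network is a nonzero parity check that ignores those agents. Every gradient is also a subset sum of $\prod_j(n_j+1)$ fixed vectors. This yields a subspace arrangement from a finite list, so we may keep the arrangement and resample $W$. A random matrix estimate then shows that its dimension grows by a factor $2^{R/N}$ for each compromised agent.

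**Remark 1.** The bound holds on an open set of matrices of full measure, whatever the FC does to mix, clip or threshold the blocks inside the network. It does not rely on large perturbations.

**Remark 2.** Section A.4 shows that Eq. 1 also holds in the following situations.

(a) *Nonlinear manifolds.* The network purifies the range of a piecewise affine decoder. The decoder's last layer is affine and generic, and its earlier layers have a Jacobian of rank $k$ on some piece.

(b) *Stable recovery.* The network only satisfies $\|F(Wz+e)-Wz\|_2\le\Delta$ for all admissible $z,e$, for some finite $\Delta$.

(c) *Feature flipping.* We have $qd<k$, and the only attack is the feature-flipping attack of Liu et al., with amplification ranging over an interval.

(d) *Compressed sensing.* The network recovers every $q$-sparse $e\in\mathbb R^N$ from $He$. Here $d=1$, and the bound holds for almost every $H\in\mathbb R^{(N-k)\times N}$.

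The next result shows that the exponent $kq/N$ is the right one.

**Theorem 2. (Matching construction)** Let $m=\lceil k/d\rceil$. Assume that $m,q\le M/4$ and that any $m$ blocks of $W$ together have rank $k$. Then there is a robust predictor of depth $4$ and size $O(N^3\,8^{kq/N})$. There is also a purifier with the same size bound and depth $O(\log N+kq/N)$.

Section A.5 gives the construction.

**Remark 3.** In this range, for generic $W$ and each fixed $D\ge4$, the smallest robust predictor has size $2^{\Theta(kq/N)}$ up to polynomial factors. Polynomial size at constant depth is therefore possible exactly when $kq/N=O(\log N)$. The exponent equals $(k/d)(q/M)$, the expected number of compromised agents in a random group just large enough to determine $z$. It can be bounded even when there are exponentially many attack patterns.

### 3.2 Deep case

Call $W$ *well-spread* if

$$\|v_J\|_2\le\tfrac12\|v\|_2\quad\text{for all } v\in \mathrm{Range}(W)\text{ and all sets } J \text{ of at most } 5qd \text{ coordinates.} \tag{2}$$

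**Theorem 3. (Polynomial size at large depth)** If $W$ is well-spread, there is a robust predictor of size $O(N^7)$ and depth $O(qdN)$.

The proof is in Section A.6. The network locates the largest corruptions, eliminates them exactly, and repeats. It cannot divide by a pivot that depends on the attack, so it multiplies everything else by a positive determinant, which preserves the label. It cannot branch either, so it runs several thresholds in parallel and silences any run that comes close to a tie.

**Corollary 4. (Depth separation)** Fix $d$ and a sufficiently small $\alpha>0$. Let $k=\lfloor\alpha N\rfloor$ and $q=\lfloor\alpha M\rfloor$, and let $W$ have independent standard Gaussian entries. With probability $1-e^{-\Omega(M)}$:

1. $\ell_{2,1}$ purification recovers the features exactly under every attack;
2. some robust predictor has size $O(M^7)$ and depth $O(M^2)$;
3. every robust predictor or purifier of depth $D$ has size at least $2^{\Omega(M/D)}-1$.

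## 4 Related work and discussion

**Purification by optimization.** Kekatos & Giannakis (2011) characterized exact recovery by sum-of-norms minimization on a subspace. Liu et al. (2022) extended the sufficient condition to nonlinear manifolds with missing blocks. Naseer et al. (2020) trained purifier networks for small dense perturbations.

**Networks for sparse recovery.** Unrolled thresholding algorithms have error that decays geometrically with depth (Gregor & LeCun, 2010; Chen et al., 2018). The closest work to ours is Bamberger et al. (2023). They show that one hidden layer cannot recover even $1$-sparse vectors, and that two hidden layers of unspecified width achieve any positive relative error. For missing values, Le Morvan et al. (2020) represent the Bayes predictor of a Gaussian model by an exponentially wide network. We know of no published superpolynomial lower bound for exact sparse recovery with two or more hidden layers. Remark 2(d) gives one at every depth $o(N/\log N)$ when $k$ and $q$ are proportional to $N$.

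**Depth separations.** Telgarsky (2016) and Safran (2026) prove exponential separations for specially constructed functions, and their results also cover approximation. Krishnan & Mossel (2026) prove $\text{width}^{\text{depth}}=\Omega(2^n)$ for exactly computing a particular real-valued function of $n$ bits. Eq. 1 has the same shape, but concerns a task that prescribes only a sign, and only on a union of subspaces.

**Sources of the techniques.** Comparing generic constants with the few monomials that a shallow circuit can produce goes back to Shoup & Smolensky (1997). Our arrangements resemble locally convertible secret-sharing schemes (Cramer et al., 2005). Lemma 5 is a known scaling result (King, 1994; Forster, 2002; Bennett et al., 2008), which we prove for completeness. The moment comparison in Lemma 6 follows Haagerup & Thorbjørnsen (1999) and Buchholz (2001).

Theorem 2 implements information-set decoding (Prange, 1962), a relative of Randomized Ablation (Levine & Feizi, 2020). Theorem 3 uses ideas from iterative thresholding (Blumensath & Davies, 2009) and greedy pursuit (Tropp & Gilbert, 2007). Hertrich & Sering (2023) earlier compiled exact algorithms into polynomial-size ReLU networks.

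## 5 Conclusions

Exact robustness on a generic feature subspace costs a shallow network exponential size, with exponent proportional to $kq/N$. For label prediction on well-spread subspaces, depth removes this cost. Whether unrestricted depth also permits a polynomial-size purifier for the whole feature vector remains open.

# Supplemental Material

## A Additional results, definitions, and proofs

We use the following bound (Davidson & Szarek, 2001, Theorem II.13). If $G$ is an $a\times b$ standard Gaussian matrix with $a\ge b$, and $t\ge0$, then each of the events

$$s_{\max}(G)>\sqrt a+\sqrt b+t,\qquad s_{\min}(G)<\sqrt a-\sqrt b-t \tag{3}$$

has probability at most $e^{-t^2/2}$.

### A.1 Two lemmas on subspace arrangements

An *arrangement* is a finite-dimensional real vector space $V$ with subspaces $E_1,\dots,E_M$. If $V\neq0$, its *density* is $\sum_i\dim E_i/\dim V$. A quotient $V/U$ carries the arrangement formed by the images of the $E_i$.

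**Lemma 5. (Isotropic position)** Suppose $V$ has density $\mu$, and every quotient of $V$ by a nonzero proper subspace has density greater than $\mu$. Then, for some inner product on $V$, the orthogonal projectors onto the $E_i$ sum to $\mu I$.

*Proof.* Let $V=\mathbb R^n$. The case $n=1$ is trivial. Discard zero subspaces, and let the columns of $B_i$ be a basis of $E_i$. For positive definite $A$, define

$$\Phi(A)=\sum_i\log\det(B_i^\top AB_i)-\mu\log\det A.$$

This function is invariant under scaling of $A$, so it suffices to consider $A=e^H$ with $H$ symmetric and traceless.

Fix such an $H\neq0$, and work in an orthonormal eigenbasis with eigenvalues $\eta_1\ge\dots\ge\eta_n$. By Cauchy–Binet, $\det(B_i^\top e^{tH}B_i)$ is a positive combination of the terms $\exp(t\sum_{j\in I}\eta_j)$, where $I$ ranges over the row bases of $B_i$. Hence $t\mapsto\Phi(e^{tH})$ is convex.

Let $r_{ij}$ be the rank of the first $j$ rows of $B_i$. The greedy row basis gives the largest exponent, namely $\sum_j\eta_j(r_{ij}-r_{i,j-1})$. Summation by parts shows that the slope of $\Phi(e^{tH})$ tends to

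$$\sum_{j<n}(\eta_j-\eta_{j+1})\Big(\sum_i r_{ij}-\mu j\Big)$$

as $t\to\infty$. This is positive, because $\sum_ir_{ij}/j$ is the density of the quotient by the last $n-j$ eigenvectors.

So along every ray, $\Phi$ eventually exceeds $\Phi(I)$. This inequality persists in nearby directions by continuity, and further along each ray by convexity. By compactness of the unit sphere, $\Phi(e^H)>\Phi(I)$ outside a bounded set of $H$. Thus $\Phi$ has a minimizer $A$. Stationarity gives

$$\sum_iB_i(B_i^\top AB_i)^{-1}B_i^\top A=\mu I.$$

The summands are the orthogonal projectors for the inner product $x^\top Ay$. □

**Lemma 6. (No generic relations in low dimension)** Let $R\ge1$ and $\kappa\ge200R$ be integers. Let $P_1,\dots,P_N$ be orthogonal projectors on a Euclidean space $V$ of dimension $n\le2^R$, with $\sum_aP_a\preceq RI$. Then for almost every $g_1,\dots,g_N\in\mathbb R^\kappa$, the following map is injective:

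$$X:\bigoplus_a\mathrm{Range}(P_a)\to V\otimes\mathbb R^\kappa,\qquad(\lambda_a)_a\mapsto\sum_a\lambda_a\otimes g_a .$$

*Proof.* Since $\det X^\top X$ is a polynomial in the $g_a$, it suffices to prove injectivity with positive probability for independent standard Gaussian $g_a$. Put $Y=X^\top X-\kappa I$ and $p=2R$. With the convention $a_{p+1}=a_1$,

$$\operatorname{tr}Y^p=\sum_{a_1,\dots,a_p}\operatorname{tr}(P_{a_1}\cdots P_{a_p})\prod_{t=1}^p\Big(\langle g_{a_t},g_{a_{t+1}}\rangle-\kappa\mathbb 1\{a_t=a_{t+1}\}\Big).$$

Expand the inner products in coordinates and apply Wick's formula. Each factor is centered, so only those pairings $\pi$ remain in which no factor is paired with itself.

A pairing forces some coordinate indices to agree, and summing over them gives a power $\kappa^{c(\pi)}$. It also forces $t\mapsto a_t$ to be constant on the classes of a partition $\mathcal B(\pi)$ of $\{1,\dots,p\}$. Both $c(\pi)$ and $\mathcal B(\pi)$ depend only on $\pi$. Therefore

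$$\mathbb E\operatorname{tr}Y^p=\sum_\pi\kappa^{c(\pi)}\operatorname{tr}Z_{\mathcal B(\pi)},\qquad Z_{\mathcal B}=\sum_{a\text{ constant on the classes of }\mathcal B}P_{a_1}\cdots P_{a_p}. \tag{4}$$

We claim that $\|Z_{\mathcal B}\|\le R^{|\mathcal B|}$. Give each class with at least two elements its own tensor factor $\mathbb R^N$, with standard basis $u_1,\dots,u_N$. Then $Z_{\mathcal B}$ is a product of $p$ operators, one for each position, each acting as the identity on the factors of the other classes:

- a singleton class contributes $\sum_aP_a$, of norm at most $R$;
- the first and last positions of a larger class contribute $\sum_aP_a\otimes u_a^\top$ and $\sum_aP_a\otimes u_a$, each of norm at most $\sqrt R$;
- its other positions contribute $\sum_aP_a\otimes u_au_a^\top$, of norm at most $1$.

This proves the claim.

Now apply Eq. 4 to the special case of $R$ identity projectors on a one-dimensional space. There $Z_{\mathcal B}=R^{|\mathcal B|}$, and $X$ is a $\kappa\times R$ Gaussian matrix $G$. Comparing term by term gives

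$$\mathbb E\operatorname{tr}(Y/\kappa)^p\le n\,\mathbb E\operatorname{tr}(G^\top G/\kappa-I)^p\le nR\,\mathbb E\|G^\top G/\kappa-I\|^p.$$

Let $\xi=(\max_j|s_j(G)-\sqrt\kappa|-\sqrt R)_+$. By Eq. 3, $\Pr(\xi>t)\le2e^{-t^2/2}$, so $\mathbb E\xi^{2p}\le2^{p+1}p!\le(2p)^p$. Hence $\delta=(\sqrt R+\xi)/\sqrt\kappa$ has $L^{2p}$ norm at most $3\sqrt{R/\kappa}\le3/\sqrt{200}$.

We have $\|G^\top G/\kappa-I\|\le2\delta+\delta^2$, whose $L^p$ norm is at most $6/\sqrt{200}+9/200<1/2$. It follows that

$$\mathbb E\operatorname{tr}(Y/\kappa)^p\le2^R\,R\,4^{-R}<1.$$

Whenever $X$ has a nonzero kernel, $Y/\kappa$ has the eigenvalue $-1$, and then $\operatorname{tr}(Y/\kappa)^p\ge1$ because $p$ is even. So $X$ is injective with positive probability. □

### A.2 Resilient arrangements

Let $\kappa=k-1$ and $R=\lfloor\kappa/200\rfloor$. Write $i(a)$ for the agent that owns coordinate $a$. For a set $T$ of agents, put $E_T=\sum_{i\in T}E_i$.

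**Definition 1.** Let $G\in\mathbb R^{N\times\kappa}$ have rows $g_a$. A *relation* at $G$ is a tuple $(\lambda_a)_{a\le N}$ with $\lambda_a\in E_{i(a)}$ and $\sum_a\lambda_a\otimes g_a=0$. It *escapes* $T$ if some $\lambda_a\notin E_T$. An arrangement is *$q$-resilient at $G$* if every $T$ with $|T|\le q$ is escaped by some relation at $G$. It is *$q$-resilient* if this holds for almost every $G$.

**Lemma 7. (Dimension growth)** For $0\le q\le M$, every $q$-resilient arrangement has $\dim V\ge2^{Rq/N}$.

*Proof.* We use induction on $n=\dim V$, for all $q$ at once. A relation that escapes $\emptyset$ is nonzero, so $n\ge1$. We may therefore assume that $q,R\ge1$. Since $q\le N$, we may also assume that $n\le2^R$.

*Case 1: some $E_i$ has dimension greater than $Rn/N$.* A relation that escapes $T\cup\{i\}$ projects to a relation in $V/E_i$ that escapes $T$. So $V/E_i$ is $(q-1)$-resilient. By induction,

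$$2^{R(q-1)/N}\le\dim(V/E_i)\le(1-R/N)\,n\le2^{-R/N}n.$$

*Case 2: every $E_i$ has dimension at most $Rn/N$.* Then $V$ has density at most $R/d$. Among the proper subspaces $U$ that minimize the density of $V/U$, choose one of largest dimension. The quotient $V/U$ has density $\mu\le R/d$ and satisfies the hypothesis of Lemma 5.

List each of the resulting projectors $d$ times, once for each coordinate of its agent. These $N$ projectors sum to $d\mu I\preceq RI$. By Lemma 6, for almost every $G$, the only relation in $V/U$ is zero.

For such $G$, every relation in $V$ has all its entries in $U$. It is therefore a relation in the arrangement $(U;E_1\cap U,\dots,E_M\cap U)$, and there it still escapes every set that it escaped in $V$. This smaller arrangement is $q$-resilient, and induction finishes the proof. □

### A.3 Proof of Theorem 1

Let $F$ be a robust predictor, and put $n=\prod_j(n_j+1)$. We may assume that $n\le2^R$. Let $W'$ be $W$ without its first column.

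*Step 1: gradients are subset sums.* Fix an activation pattern $\sigma$, and replace each hidden unit $u$ by multiplication by $\sigma_u\in\{0,1\}$. The resulting affine function has gradient

$$\sum_J\Big(\prod_{u\in J}\sigma_u\Big)b_J.$$

Here $J$ ranges over the $n$ sets containing at most one unit from each layer. The vector $b_J\in\mathbb R^N$ lists the weight products along the input–output paths whose hidden units are exactly $J$. So there is one matrix $\Lambda\in\mathbb R^{n\times N}$ such that every pattern has gradient $\Lambda^\top x$ for some $x\in\{0,1\}^n$.

*Step 2: some gradients are parity checks.* Fix a set $T$ of $q$ agents. Consider the pairs $(z,e)$ with $\|z\|_2,\|e\|_2<\varepsilon$ and $e$ supported on $T$. By continuity, $F(Wz+e)=0$ when $z_1=0$.

Partition the pairs with $z_1>0$ by activation pattern. The closures of these finitely many parts cover the pairs with $z_1=0$. One closure therefore contains a nonempty relatively open subset of that hyperplane. On this closure $F(Wz+e)$ is affine in $(z,e)$. The affine function vanishes on the hyperplane and is positive at a point with $z_1>0$, so it equals $\gamma z_1$ with $\gamma>0$.

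The gradient $\phi_T=\Lambda^\top x_T$ of this pattern thus satisfies

$$\phi_T\ne0,\qquad\phi_T^\top W'=0,\qquad\phi_T\text{ vanishes on the blocks in }T. \tag{5}$$

*Step 3: the arrangement.* Define

$$V=\operatorname{span}\{x_T:|T|=q\},\qquad E_i=\{v\in V:\ v\perp x_T\text{ for all }T\ni i\}.$$

Let $\lambda_a$ be the orthogonal projection onto $V$ of column $a$ of $\Lambda$. Then $\langle x_T,\lambda_a\rangle=(\phi_T)_a$.

The third property in Eq. 5 gives $\lambda_a\in E_{i(a)}$. By the second, each vector $\sum_aW'_{aj}\lambda_a\in V$ is orthogonal to every $x_T$, and so is zero. Thus $(\lambda_a)$ is a relation at $W'$.

This relation escapes each $T$ of size $q$, because $x_T$ is orthogonal to $E_T$ but not to all the $\lambda_a$. It then escapes all smaller sets too. So the arrangement is $q$-resilient at $W'$.

*Step 4: genericity.* Fix any arrangement and any $T$. The relations at $G$, and the relations at $G$ that do not escape $T$, are the kernels of two matrices whose entries are affine in $G$. Each matrix has constant rank outside the zero set of a nonzero polynomial. Multiply these polynomials over all $T$. Outside the zero set of the product, $q$-resilience at one $G$ implies $q$-resilience at every other $G$.

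The arrangement in Step 3 is determined by the vectors $x_T\in\{0,1\}^n$, with $n\le2^R$. It therefore belongs to a finite list that depends on neither $W$ nor the weights. Let $\Psi(W)$ be the product of the polynomials for all arrangements in this list, evaluated at $W'$.

If $\Psi(W)\ne0$, the arrangement in Step 3 is $q$-resilient. Lemma 7 gives $n\ge\dim V\ge2^{Rq/N}$. □

### A.4 Proofs for Remark 2

(a) The range contains $l_0+W_{end}Jz$ for all small $z\in\mathbb R^k$. Here $W_{end}$ is the last weight matrix, and $J$ is a fixed matrix with $k$ independent columns. The map $W_{end}\mapsto W=W_{end}J$ is linear and onto, so generically $W$ has rank $k$ and $\Psi(W)\ne0$. The first coordinate of $W^+(F(l_0+h)-l_0)$ is then a robust predictor for small $z$.

(b) The limit of $F(th)/t$ as $t\to\infty$ is computed by the same network with its biases removed. This limit is an exact purifier.

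(c) Let $\Pi_T$ be the coordinate projector onto the blocks in $T$. With amplification $A$, the input is $(I-(1+A)\Pi_T)Wz$. Apply Step 2 to the variable $z$ alone. It gives a pattern whose gradient $\phi\neq0$ satisfies $\phi^\top(I-(1+A)\Pi_T)W'=0$.

Two values of $A$ must share a pattern. Subtracting their equations gives $\phi^\top\Pi_TW'=0$. Since $qd\le k-1$, the rows of $W'$ in $T$ are generically independent, so $\Pi_T\phi=0$. Eq. 5 follows, and Steps 3 and 4 are unchanged.

(d) The network $h\mapsto h-F(Hh)$ is a purifier for $\ker H$. For Gaussian $H$, this kernel has the same distribution as the range of a Gaussian $W$. □

### A.5 Proof of Theorem 2

A uniformly random set of $m$ agents avoids a given set of $q$ agents with probability

$$\prod_{j=0}^{q-1}\Big(1-\frac m{M-j}\Big)\ge\Big(1-\frac{4m}{3M}\Big)^q\ge8^{-mq/M}\ge\tfrac12\,8^{-kq/N}.$$

Here we used $1-x\ge4^{-x}$ on $[0,1/2]$, and $mq/M\le kq/N+1/4$. Draw $\lceil2M8^{kq/N}\rceil$ such sets independently. The probability that some $q$-set meets all of them is at most $2^Me^{-M}<1$. So there is a family $\mathcal S$ of at most this size in which every $q$-set is avoided by some member.

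For each $S\in\mathcal S$, compute

$$\hat z^S=W_S^+h_S,\qquad r_i=\|h_i-W_i\hat z^S\|_1,\qquad\rho_S=\sum_{i=1}^M\Big(\sum_{j=1}^M\min\{r_i,r_j\}-qr_i\Big)_+ .$$

This takes three hidden layers and $O(N^2)$ units.

If $S$ contains no compromised agent, then $\hat z^S=z$ and at most $q$ of the $r_j$ are nonzero. Hence $\rho_S=0$.

For arbitrary $S$, the summand belonging to the $(q+1)$-st largest residual is at least that residual. So at least $M-q$ agents have $r_i\le\rho_S$, and at least $M-2q\ge m$ of them are benign. Their blocks have rank $k$. Therefore $\|\hat z^S-z\|_\infty\le K\rho_S$, for a constant $K$ depending only on $W$.

It follows that every nonzero term of

$$F(h)=\sum_{S\in\mathcal S}\Big[(\hat z_1^S-K\rho_S)_+-(-\hat z_1^S-K\rho_S)_+\Big]$$

has the sign of $z_1$, and that some term equals $z_1$. This is the predictor. For the purifier, use $z_j=\max_S(\hat z^S_j-K\rho_S)$ and compute each maximum by a binary tree. □

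### A.6 Proof of Theorem 3

Put $Q=qd$, and let $A$ be the set of nonzero coordinates of $e$, so that $|A|\le Q$. Let $P$ be the orthogonal projector onto $\mathrm{Range}(W)$, and let $u^\top$ be the first row of $W^+$. Eq. 2 implies that $5Q<N$, and that $\|P_{JJ}\|\le1/4$ whenever $|J|\le5Q$.

**Approximate decoding.** Let $f$ be supported on $A$, and let $s=(I-P)f$. Define $\eta(x)_i=(x_i-\tau)_+-(-x_i-\tau)_+$, where $\tau$ is the $2Q$-th largest of the $|x_i|$. Set $f^0=0$ and $f^{j+1}=\eta(s+Pf^j)$. We claim that

$$\|f^j-f\|_2\le2^{-j}\|f\|_2. \tag{6}$$

Write $s+Pf^j=f+w$, with $w=P(f^j-f)$. Let $H$ index the $2Q$ largest magnitudes in $f+w$, and let $J=A\cup H\cup\operatorname{supp}f^j$. Then $|J|\le5Q$, so $\|w_J\|_2\le\frac14\|f^j-f\|_2$.

The set $H\setminus A$ has at least $Q$ elements, and $|w_i|\ge\tau$ on it. Hence $\sqrt Q\,\tau\le\|w_J\|_2$. The vector $f^{j+1}-f$ vanishes off $J$, and on $J$ its entries are at most $|w_i|+\tau\mathbb 1\{i\in A\}$ in magnitude. Its norm is thus at most $2\|w_J\|_2$, which proves Eq. 6.

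With a sorting network (Batcher, 1968), one iteration has depth $O(\log^2N)$ and size $O(N\log^2N)$.

**A program with gates.** We first allow one extra operation, the *gate* $x\,\mathbb 1\{g>0\}$, with *value* $x$ and *signal* $g$. Let $\omega=1/(Q^2+2)$, and fix a threshold

$$\theta\in\Theta=\{\omega,2\omega,\dots,(Q^2+1)\omega\}.$$

The program maintains a scalar $y$, a vector $s$ and a set of coordinates $S$. Its invariant is that, for some $\gamma>0$ and some $f$ supported on $A$,

$$y=\gamma z_1+u^\top f,\quad s=(I-P)f,\quad S\subseteq A,\quad s_S=0,\quad f_i=\gamma e_i\ \text{ for } i\notin S. \tag{7}$$

Initially $y=u^\top h$, $s=(I-P)h$ and $S=\emptyset$, with $\gamma=1$ and $f=e$.

Put $\nu=\max_{i\notin S}|f_i|$. Since $f_S=(Pf)_S$, we have $\|f_S\|_2\le\frac14\|f\|_2$. Therefore

$$\|f\|_2\le\tfrac43\sqrt Q\,\nu. \tag{8}$$

The program runs $Q$ rounds, each with three steps.

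1. *Estimate.* By Eqs. 6 and 8, $O(\log N)$ iterations give $\hat f$ with $\|\hat f-f\|_\infty\le\omega\nu/8$.

2. *Select.* Put $b_i=|\hat f_i|\,\mathbb 1\{i\notin S\}$ and $g_i=b_i-\theta\max_jb_j$. Let $S'=S\cup\{i:g_i>0\}$.

3. *Eliminate.* Let $\Pi$ be the coordinate projector onto $S'$. Put $B=I-\Pi P$, $\beta=\det B$ and $p=B^{-1}\Pi s$. The new state consists of $S'$ and
$$y'=\beta y-u^\top(\beta p),\qquad s'=\beta s-(I-P)(\beta p).$$

We check the invariant. If $\nu=0$, then $\hat f=0$ and $S'=S$. Otherwise, put $\rho_i=|f_i|\,\mathbb 1\{i\notin S\}/\nu$. Then

$$|g_i-\nu(\rho_i-\theta)|\le\omega\nu/4. \tag{9}$$

So $g_i<0$ when $\rho_i=0$, and $g_i>0$ when $\rho_i=1$. Hence $S\subsetneq S'\subseteq A$.

In both cases $\beta=\det(I-P_{S'S'})\in(0,1]$. The equation $p=\Pi(Pp+s)$ shows that $p$ is supported on $S'$ and that $\Pi(I-P)p=\Pi s$. So Eq. 7 holds for the new state, with $\gamma'=\beta\gamma$ and $f'=\beta(f-p)$. Moreover, $\nu$ never increases, and it is zero after $Q$ rounds.

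The program needs only linear maps, ReLUs and gates. Membership of $i$ in the current set is signalled by the maximum of the numbers $g_i$ computed so far. Multiplication by $\Pi$, and hence by $B$, is done with gates on these signals. In the first round, $b_i=|\hat f_i|$ needs no gate.

For a scalar $x$, the Faddeev–LeVerrier recursion

$$C_0=xI,\qquad C_j=\tfrac1j\operatorname{tr}(BC_{j-1})\,I-BC_{j-1}$$

gives $C_{N-1}=x\operatorname{adj}B$ and $\frac1N\operatorname{tr}(BC_{N-1})=x\beta$. Run it in parallel with $x$ ranging over the entries of $y$, $s$ and $\Pi s$. This yields $\beta y$, $\beta s$ and $\beta p=(\operatorname{adj}B)\Pi s$. One round therefore has depth $O(N)$ and uses $O(N^4)$ gates and ReLUs.

**Reading the label.** For $f$ supported on $A$, we have $\|(I-P)f\|_2^2\ge\frac34\|f\|_2^2$. So Eq. 7 gives

$$|y-\gamma z_1|\le K_0\|s\|_1,\qquad K_0=2\|u\|_2.$$

Call a state *decisive* if $|y|>K_0\|s\|_1$. In a decisive state, $y$ has the sign of $z_1$. If $z_1\ne0$, every state with $\nu=0$ is decisive.

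**Removing the gates.** For a constant $K$ chosen below, replace every gate by

$$\max\{-Kg_+,\ \min\{x,Kg_+\}\}.$$

This equals the gate whenever $K|g|>|x|$. Run one copy of the resulting network for each $\theta\in\Theta$. In each copy, let $y_t,s_t$ be the values after $t$ rounds. Let $c_t$ be the minimum of $K|g|-|x|$ over the replaced gates in those rounds, with $c_0=1$. Define

$$F(h)=\sum_{\theta\in\Theta}\sum_{t=0}^Q\Big[\big(\min\{c_t,\ y_t-K_0\|s_t\|_1\}\big)_+-\big(\min\{c_t,\ -y_t-K_0\|s_t\|_1\}\big)_+\Big].$$

This is a ReLU network of size $O(Q^3N^4)=O(N^7)$ and depth $O(QN)$.

If a term is nonzero, then $c_t>0$. By induction over the gates, that copy agrees with the program through round $t$. Its state is decisive, so the term has the sign of $z_1$.

It remains to find a nonzero term when $z_1\ne0$. In every round, each nonzero $\rho_i$ is one of the at most $Q^2$ ratios $|e_i|/|e_j|$ with $i,j\in A$. Each ratio is at distance less than $\omega/2$ from at most one point of $\Theta$. Since $|\Theta|=Q^2+1$, some $\theta$ is at distance at least $\omega/2$ from all these ratios and from $0$.

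Run the program with this $\theta$, and let $t$ be the first time its state is decisive. Each of the rounds $1,\dots,t$ starts with $\nu>0$ and $|y|\le K_0\|s\|_1$. In such a round, two bounds hold.

- Every gate signal has magnitude at least $\omega\nu/4$. Indeed, it equals some $g_i$ from this round or an earlier one, Eq. 9 applies to it, and $\nu$ never increases.
- Every gate value has magnitude at most $C\nu$, where $C$ depends only on $W$ and $Q$. Indeed, Eq. 8 bounds $s$, and hence $y$, by a constant times $\nu$. The values are obtained from $y$ and $s$ by a fixed sequence of linear maps, ReLUs and gates.

Choose $K>4C/\omega$. Then every gate in these rounds satisfies $K|g|>|x|$. So the copy agrees with the program through round $t$, we have $c_t>0$, and the term indexed by $(\theta,t)$ is nonzero. □

### A.7 Proof of Corollary 4

Apply Eq. 3 with $t=\sqrt N/10$, and take a union bound over the sets $J$ of $5qd$ coordinates. Except with probability $\big(\binom N{5qd}+1\big)e^{-N/200}$, we have

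$$s_{\min}(W)\ge(0.9-\sqrt\alpha)\sqrt N,\qquad s_{\max}(W_J)\le(0.1+\sqrt{5\alpha}+\sqrt\alpha)\sqrt N\quad\text{for all }J.$$

For small $\alpha$, the exceptional probability is $e^{-\Omega(M)}$, and these inequalities imply Eq. 2. Theorem 3 then gives item 2. Item 3 follows from Theorem 1, since $\Psi(W)\neq0$ almost surely.

For item 1, take a nonzero $v\in\mathrm{Range}(W)$, and let $a$ be the Euclidean norm of its $5q$ largest blocks together. By Eq. 2, the other blocks have total squared norm at least $3a^2$. Each has norm at most $a/\sqrt{5q}$, so their norms sum to at least $3\sqrt{5q}\,a$. The norms of the $q$ largest blocks sum to at most $\sqrt q\,a$. Thus any $q$ blocks carry less than half of $\sum_i\|v_i\|_2$. By the triangle inequality, $\sum_i\|e_i+v_i\|_2>\sum_i\|e_i\|_2$ for every admissible $e$, which is exact recovery. □

## B Limitations

The lower bound is asymptotic. With the constant $200$, it says nothing at the scale of the experiments of Liu et al. The polynomial $\Psi$ is not efficiently described, and structured or low-precision matrices may lie in its zero set.

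The bound also requires correctness arbitrarily close to the decision boundary. For well-spread $W$, Eq. 6 gives a small network of depth $O(j\log^2N)$ with feature error at most $2^{-j}\|e\|_2$.

Theorem 3 recovers the label, not the feature vector. In the setting of Corollary 4, we locate the least depth of a polynomial-size robust predictor only between $\Omega(M/\log M)$ and $O(M^2)$.
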